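# Estimating Density Models Truncated to Rare Sets by Matching Scores along Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial-time methods for data truncated to a general set require the set to have non-negligible probability. This fails in high dimension even for an orthant. Truncated score matching has no such requirement, but its error has not been determined in terms of the geometry of the set. We show that estimation is governed by the variation $T$ of the truncated density, which is its boundary integral plus the mean length of its score. A log-density of degree $m$ on a measurable set can be recovered in polynomial time from membership queries, with squared error $O(T^{2m}/n)$ in the leading coefficients. The rates for all coefficients are minimax optimal, and no convexity, log-concavity or bound on the survival probability is needed. In particular, every truncated Gaussian can be learned in time polynomial in the dimension and the perimeter-to-mass ratio of the set. For the Gaussian mean we obtain the exact constant: the risk is $(3+o(1))T^2/n$. On explicit domains where maximum likelihood has risk $O(d/n)$, this constant is optimal among polynomial-size estimators if and only if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

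## 1. Introduction

Data are often recorded only when they satisfy many constraints. A measurement may have to fall within the range of every sensor, or a design may have to pass hundreds of tests. Each constraint can be mild while the *survival probability*, the chance of satisfying all of them, is exponentially small.

The likelihood of such data contains an integral over the truncation set. Daskalakis et al. (2018) handle it by rejection sampling, and learn a Gaussian truncated to any set with a membership oracle. Lee et al. (2023) extend the approach to log-concave exponential families. The cost of rejection sampling is the inverse of the survival probability. Markov chains avoid this cost for log-concave models on convex sets, but not in general.

Score matching (Hyvärinen, 2005) removes the integral. Liu, Kanamori and Williams (2022) adapt it to truncation by weighting each observation with its distance to the boundary. Their estimator is called TruncSM. Yu et al. (2022) use coordinate-wise distances, and Shetty et al. (2026) and Fan et al. (2026) study convex and rectangular domains. The bounds for general domains involve curvature constants that are assumed, not derived. Liu et al. ask which weight is best, and what to do when the distance cannot be computed.

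Three other lines of work are close to ours.

- On the Boolean cube, Fotakis et al. (2020) and Chauhan and Panageas (2026) learn product distributions on rare sets, provided that enough bit flips stay in the set.
- Without truncation, Pabbaraju et al. (2023) and Smedira et al. (2026) prove polynomial bounds for score matching in polynomial exponential families. Koehler et al. (2023) show that score matching can be far less efficient than maximum likelihood.
- For *unknown* sets of non-negligible mass, Kontonis et al. (2019) give an algorithm whose exponent depends on the Gaussian surface area.

In this paper, we replace the survival probability by the variation of the truncated density. We give a polynomial-time estimator for polynomial exponential families (Theorem 1) and prove that its rate is optimal (Theorem 2). To our knowledge, this is the first polynomial guarantee on general non-convex rare sets in $\mathbb R^d$, even for Gaussians (Corollary 1). We then find the exact constant for the Gaussian mean (Theorem 3). Finally, we show that its loss relative to maximum likelihood is unavoidable for efficient estimators, under a worst-case assumption that is also necessary (Theorem 4).

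## 2. Problem Formulation

Let $V\subseteq\mathbb R^d$ be measurable and let $P$ be a polynomial of degree at most $m$ with $P(0)=0$. We observe independent samples $X_1,\dots,X_n$ from the probability density
$$p(x)=\frac{e^{P(x)}\mathbf 1_V(x)}{\int_V e^{P}}.$$

**The task** is to estimate $P$, given an oracle that decides whether a point lies in $V$.

**The difficulty** is that we can neither evaluate the denominator nor sample from the model. Apart from the observations, we may be unable to find any point of $V$.

**Notation.** We write $[d]=\{1,\dots,d\}$, $\mathbb B_R=\{x:\|x\|\le R\}$ and $\sigma(t)=1/(1+e^{-t})$. For a tuple $\beta=(j_1,\dots,j_k)\in[d]^k$, put $\partial^\beta=\partial_{j_1}\cdots\partial_{j_k}$ and $\|\nabla^kf\|^2=\sum_{\beta\in[d]^k}(\partial^\beta f)^2$. The degree $m$ is fixed. Constants $c,C$ are absolute, while $c_m,C_m$ depend only on $m$. Their values may change between occurrences.

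**Definition 1.** The *variation* of a density $q$ is
$$\mathcal T(q)=\sup\Big\{\int q\,\operatorname{div}F\;:\;F\in C_c^1(\mathbb R^d;\mathbb R^d),\ \|F(x)\|\le1\Big\}.$$
When it is finite, the distributional gradient is a vector measure $Dq=\nu\,|Dq|$ with $\|\nu\|=1$ and total mass $\mathcal T(q)$. For a unit vector $e$, put $\mathcal T_e(q)=\int|\langle\nu,e\rangle|\,d|Dq|$.

The number $\mathcal T_e(q)$ is the integral of the one-dimensional variations of $q$ over the lines parallel to $e$ (Ambrosio et al., 2000, Section 3.11). For $h>0$ and any orthonormal basis,
$$\int|q(x+he)-q(x)|\,dx\le h\,\mathcal T_e(q),\qquad \sum_{i=1}^d\mathcal T_{e_i}(q)^2\le\mathcal T(q)^2.\tag{1}$$
The second bound is the triangle inequality for the integral of the unit vector $(|\nu_1|,\dots,|\nu_d|)$.

If $q\propto e^P\mathbf 1_W$ and $W$ has locally finite perimeter, the product rule gives
$$\mathcal T(q)=\frac{\int_{\partial W}e^P}{\int_We^P}+\mathbb E_q\|\nabla P\|,\tag{2}$$
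where $\partial W$ is the reduced boundary. We call the first term the *perimeter-to-mass ratio* of $W$.

**Assumption 1.** Numbers $T,R>0$ and $\alpha\in(0,1]$ with $RT\ge d$ are given, such that $\Pr(\|X\|\le R)\ge1/2$ and $p\le q/\alpha$ for some density $q$ with $\mathcal T(q)\le T$.

The density $q$ need not be known. The main case is $q=p$ and $\alpha=1$. A smaller $\alpha$ allows $V$ to be an arbitrary subset, of relative mass $\alpha$, of a set with moderate perimeter-to-mass ratio.

**Example 1.** Let $P(x)=-\|x\|^2/2$, and let $\Gamma$ be the perimeter-to-mass ratio of $W$.

- The positive orthant has survival probability $2^{-d}$ and $\Gamma=d\sqrt{2/\pi}$.
- Suppose $W$ is a Lipschitz domain that is star-shaped with respect to a ball of radius $r$ centered at $z$. Then $\Gamma\le(d+\|z\|^2/4)/r$. To see this, apply the divergence theorem to $(x-z)e^P$ and note that $x-z$ has outward normal component at least $r$.
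- Suppose $W\subseteq\mathbb B_R$ is a union of any finite number of balls of radius $r$. Then $\Gamma\le d/r+R$. Apply the same identity on the intersection of each ball with the Voronoi cell of its center. The flat faces contribute nonnegative terms.

The last example includes a neighborhood of the solutions of any Boolean formula.

## 3. Score Matching with the Distance Weight

Consider the Gaussian mean model
$$p_\theta(x)\propto\exp\big(\langle\theta,x\rangle-\|x\|^2/2\big)\mathbf 1_V(x),\qquad\|\theta\|\le1.\tag{3}$$
For a bounded Lipschitz domain, let $g_0(x)$ be the distance from $x$ to $\partial V$. TruncSM solves $\sum_s\{\nabla g_0(X_s)+g_0(X_s)(\theta-X_s)\}=0$. The trace of its limiting covariance is
$$\frac{\mathbb E\|\nabla g_0(X)+g_0(X)(\theta-X)\|^2}{(\mathbb Eg_0(X))^2}.\tag{4}$$
Since $\|\nabla g_0\|=1$ almost everywhere, this is about $(\mathbb Eg_0)^{-2}$ when $g_0$ is uniformly small.

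For $d\ge2$, drill very small holes at the points of a fine grid. This makes $g_0$ uniformly small while changing $p$ and $\mathcal T(p)$ arbitrarily little. Thus (4) has no bound in terms of the variation. A membership oracle is also unlikely to detect the holes. We therefore need a weight that depends on measure rather than distance.

## 4. A Tractable Objective from Membership Queries

We fit each component of the score $\nabla P$ through its integrals over short segments. A segment gets weight one if both endpoints are in $V\cap\mathbb B_R$, and weight zero otherwise.

Choose a uniformly random orthonormal basis $e_1,\dots,e_d$ and use it as the coordinate system. Put $H=\sqrt d/T$. For each $i\in[d]$, proceed as follows.

1. For each observation $X$, draw $h$ uniformly from $[0,H]$ and a fair bit $B$. Put $Y=X-Bhe_i$.
2. Let $g(Y,h)$ indicate that $Y$ and $Y+he_i$ both lie in $V\cap\mathbb B_R$. This takes one query.
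3. Put $\ell_{y,h}(f)=\int_0^hf(y+te_i)\,dt$. Over polynomials $f$ of degree at most $m-1$, minimize
$$\widehat M_i(f)=\frac1n\sum_{s=1}^ng(Y_s,h_s)\Big\{\log\big(1+e^{\ell_{Y_s,h_s}(f)}\big)-B_s\,\ell_{Y_s,h_s}(f)\Big\}.\tag{5}$$

Let $\hat f_i$ be the minimizer. Define $\nabla^j\widehat P(0)$ by symmetrizing the tensor with entries $\partial^\beta\hat f_i(0)$, where $i\in[d]$ and $\beta\in[d]^{j-1}$.

Given $h$, the pair $(Y,B)$ has density $\frac12p(y+Bhe_i)$. Hence, whenever $g(Y,h)=1$,
$$\Pr(B=1\mid Y,h)=\sigma\big(P(Y+he_i)-P(Y)\big)=\sigma\big(\ell_{Y,h}(\partial_iP)\big).\tag{6}$$
So (5) is a correctly specified logistic regression for every measurable $V$.

Cancelling a normalizing constant in this way is the principle behind pseudo-likelihood (Besag, 1975), conditional noise-contrastive estimation (Ceylan and Gutmann, 2018) and the Boolean algorithms cited above. What remains to be shown is that the variation alone guarantees enough information.

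## 5. Finite Sample Statistical Guarantee and Optimality

### 5.1 Non-Asymptotic Error Bound

The first lemma says that any function below $q$, however irregular, overlaps many of its own translates. Put $\lambda_j=1+H\,\mathcal T_{e_j}(q)$.

**Lemma 1.** Let $0\le u\le q$ and $\int u\ge\kappa$, and put $\rho=\kappa^2/(8\lambda_j)$. At least a fraction $\rho$ of the steps $h\in[0,H]$ satisfy
$$h\ge\rho H\qquad\text{and}\qquad\omega(h):=\int\min\{u(x),u(x+he_j)\}\,dx\ge\rho.$$

*Proof.* Cut each line parallel to $e_j$ into intervals $I$ of length $H$. Let $\sum_I$ denote summation over the intervals followed by integration over the lines.

Let $M_I$ be the essential supremum of $q$ on $I$. It is at most the average of $q$ on $I$ plus its variation there, so $\sum_IM_I\le\lambda_j/H$. For almost all $x,y\in I$ we have $\min\{u(x),u(y)\}\ge u(x)u(y)/M_I$. By Cauchy–Schwarz,
$$2\int_0^H\omega(h)\,dh\ \ge\ \sum_I\frac{(\int_Iu)^2}{M_I}\ \ge\ \frac{\kappa^2H}{\lambda_j}.$$
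Thus the average of $\omega$ is at least $4\rho$. Since $\omega\le1$, the steps with $h<\rho H$ contribute at most $\rho$ to this average. So do the steps with $\omega(h)<\rho$. The claim follows. ∎

Iterating the lemma, as in the cube lemma of Szemerédi (1969), produces many parallelepipeds with every vertex in $V$. Finite differences over them recover the coefficients of a polynomial. For other results on polynomials under measures of bounded variation, see Kosov (2022).

The population Hessian of (5) at the true parameter is the quadratic form
$$\|f\|_i^2=\mathbb E\big[g(Y,h)\,\sigma'(\ell_{Y,h}(\partial_iP))\,\ell_{Y,h}(f)^2\big].$$
Let $N_{i,\beta}$ be the least constant such that $|\partial^\beta f(0)|\le N_{i,\beta}\|f\|_i$ for all $f$ of degree at most $m-1$. Put
$$N_j^2=\sum_{i\in[d]}\ \sum_{\beta\in[d]^{j-1}}N_{i,\beta}^2.$$

**Lemma 2.** Under Assumption 1, with probability at least $0.99$ over the basis,
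$$N_j\le(2/\alpha)^{C_m}\,T^mR^{m-j}\qquad\text{for all }j\in[m].$$

The proof is in Appendix A. Although $N_j^2$ has $d^j$ terms, the dimension does not appear in the bound. The reason is that the variation in a typical direction is only of order $T/\sqrt d$.

**Theorem 1.** Suppose Assumption 1 holds and $n\ge(2RT/\alpha)^{C_m}$. With probability at least $0.9$,
$$\big\|\nabla^j(\widehat P-P)(0)\big\|\le(2/\alpha)^{C_m}\,\frac{T^mR^{m-j}}{\sqrt n}\qquad\text{for all }j\in[m].$$
The estimator uses at most $nd$ membership queries and polynomially many real arithmetic operations.

The proof is in Appendix B. The rate cannot be improved for any $j$, even with full knowledge of $V$ and unlimited computation.

**Theorem 2.** Let $RT\ge16d$ and $n\ge1$. There are a convex set $V$ and two polynomials that satisfy Assumption 1 with $\alpha=1$ and have the following property. For every $j\in[m]$ and every estimator, under one of the two polynomials,
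$$\Pr\Big(\|\nabla^j(\widehat P-P)(0)\|\ge c_mT^mR^{m-j}/\sqrt n\Big)\ge1/3.$$

*Proof.* Put $r=4/T\le R/4$ and $\delta=1/(8m\sqrt n)$. Let $V\subset\mathbb B_R$ be the product of $(R/2-r,R/2+r)$ with the centered $(d-1)$-dimensional ball of radius $R/4$. Take
$$P_0=0,\qquad P_1=\delta\big((x_1-R/2)/r\big)^m,$$
where additive constants are immaterial.

By (2), $\mathcal T(p_0)=1/r+4(d-1)/R\le T/2$ and $\mathcal T(p_1)\le e^{2\delta}T/2+m\delta/r\le T$. Since $|P_1|\le\delta$ on $V$, Hoeffding's lemma gives $\mathrm{KL}(p_0\|p_1)\le\delta^2/2$. By Pinsker's inequality, the two sample laws are within total variation distance $1/16$.

On the other hand, $\|\nabla^j(P_1-P_0)(0)\|\ge\delta r^{-m}(R/2)^{m-j}$. Le Cam's two-point argument completes the proof. ∎

### 5.2 Case Study: Truncated Gaussians

For Gaussians, no prior bound on location or scale is needed. We measure perimeter in the coordinates in which the Gaussian is standard.

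**Corollary 1.** Let $\gamma=\mathcal N(\mu,\Sigma)$ be any nondegenerate Gaussian. Suppose $V$ is contained in a set $W$ with perimeter-to-mass ratio at most $\Gamma$, and $\gamma(V)\ge\alpha\gamma(W)>0$. Given $\Gamma$, $\alpha$, a membership oracle for $V$ and $\operatorname{poly}(d,\Gamma,1/\alpha)/\varepsilon^2$ samples from $\gamma$ truncated to $V$, a polynomial-time algorithm returns a Gaussian within total variation distance $\varepsilon$ of $\gamma$, with probability at least $4/5$.

The proof is in Appendix C. The choice $W=\mathbb R^d$ is the setting of Daskalakis et al. (2018), whose dependence on $d$ is better in that case. The choice $W=V$ covers Example 1, however small $\gamma(V)$ is.

### 5.3 Choice of Weight and the Exact Constant

Return to model (3), and suppose $\mathcal T(p_\theta)\le T$. To obtain the best constant, we replace the two endpoints of a segment by a grid.

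Fix $\varepsilon\in(0,1/2]$. Let $h$ be the power of two in $(\varepsilon/(2T),\varepsilon/T]$, and put $K=\lceil2\sqrt d/\varepsilon^2\rceil$. Use the standard basis. For each coordinate $i$ and each observation $X$, draw $U$ uniformly from $\{0,h,\dots,(K-1)h\}$ and put $Y=X-Ue_i$. Then
$$\Pr(U=kh\mid Y)\ \propto\ \exp\big(\theta_ikh-(Y_i+kh)^2/2\big)\,\mathbf 1_V(Y+khe_i).\tag{7}$$
This law involves only $\theta_i$, and $K$ queries determine it. Let $\hat\theta_i$ maximize the resulting conditional likelihood over $[-1,1]$.

**Theorem 3.** For every measurable $V$ with $\mathcal T(p_\theta)\le T$, and every $n$,
$$\mathbb E\|\hat\theta-\theta\|^2\le(3+C\varepsilon)\frac{T^2}{n}+12d\exp\big(-c\,\varepsilon^6n/d^2\big).$$

The proof is in Appendix D. The constant comes from the slab $(-r,r)\times(-1,1)^{d-1}$ as $r\to0$. There $\mathcal T(p_\theta)\sim1/r$, and the Fisher information for $\theta_1$ is asymptotic to $r^2/3$. Thin slabs give the same constant in the torsion inequality of Pólya (1960). On this domain, (4) is asymptotic to $4\,\mathcal T(p_\theta)^2$.

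**Remark 1.** The estimator can be read as a choice of score matching weight. Let $p$ be the conditional density on a chord $(a,b)$, with mean $\mu$. The function $g(t)=p(t)^{-1}\int_a^t(\mu-s)p(s)\,ds$ vanishes at both ends and satisfies $g'+g(\log p)'=\mu-t$. So its estimating function is the conditional likelihood score, up to sign. On a short chord, $g(t)$ is approximately $(t-a)(b-t)/2$. Thus the weight uses the product of the distances to the two ends, where TruncSM uses their minimum.

## 6. Optimality among Computationally Efficient Estimators

On a thin slab, every estimator is poor because the data carry little information. A domain of large variation can also carry a great deal of information, and then maximum likelihood is far more accurate than Theorem 3 guarantees. We now determine whether efficient estimators can use that information.

A *box domain* is the cube $(-1,1)^d$ with finitely many closed axis-parallel boxes removed. The boxes have dyadic corners, and the domain is described by listing them in binary.

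Fix $b>1$ and $a>2b$. Put $T=d^b$ and $n=\lceil d^a\rceil$. Let $\mathcal C_d$ be the set of pairs $(V,\theta)$ in model (3) such that $V$ is a box domain described by at most $n^5$ bits and
$$\mathcal T(p_\theta)\le T,\qquad\operatorname{Cov}_{p_\theta}(X)\succeq I/100.$$
The covariance is the Fisher information, so it is at least a constant fraction of the information in untruncated data. Write $\mathcal R_d(\hat\theta)=\sup_{\mathcal C_d}\mathbb E\|\hat\theta-\theta\|^2$.

An estimator has *polynomial size* if it is computed by Boolean circuits of size $d^{O(1)}$, which may be randomized. The circuits read the whole description of $V$ and polynomially many bits of each observation.

**Theorem 4.** As $d\to\infty$, the following hold.

1. Maximum likelihood over the unit ball has $\mathcal R_d=O(d/n)$.
2. The estimator of Section 5.3, with $\varepsilon=1/\log d$, has a polynomial-time implementation with $\mathcal R_d\le(3+o(1))T^2/n$.
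3. If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, every polynomial-size estimator has $\limsup_{d}\,n\mathcal R_d/T^2\ge3$.
4. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, some polynomial-size estimator has $\mathcal R_d=O(d/n)$.

The proof is in Appendix E. The gap is of order $d^{2b-1}$, which can be an arbitrarily large polynomial.

The hard domain lies in two thin slabs. The proportion of observations in each slab determines the parameter accurately, provided that the volumes of the two parts are known. We make one volume proportional to the number of satisfiable formulas in a long list. The sample reveals solutions to only a few of them, which does not help an efficient estimator count the rest. Only the positions of the observations within the slabs remain useful.

Montanari (2015) proves hardness of estimation from sufficient statistics, and Pabbaraju et al. (2023) prove hardness of evaluating the likelihood. Neither result restricts all efficient estimators that see the sample. Statistical-computational gaps from worst-case assumptions were obtained for sparse regression by Zhang et al. (2014) and for PAC learning by Blanc et al. (2025). Like the latter, our reduction uses the fact that the sample size is bounded.

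## 7. Conclusions and Future Works

A small survival probability is not itself an obstacle to estimation. A bound on the variation of the truncated density suffices for polynomial-time recovery and determines the minimax rate. For the Gaussian mean it determines the exact risk of the best efficient estimator, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Several questions remain.

- What is the least sample size at which the rate of Theorem 1 holds, and what is the best dependence on $\alpha$? We have not optimized either.
- What are the exact constants for $m\ge2$?
- The hard domains in Theorem 4 have descriptions longer than the sample. Can a worst-case assumption give the same lower bound for much shorter descriptions?

## Appendix A. Proof of Lemma 2

Put $u=\alpha p\mathbf 1_{\mathbb B_R}$, so that $u\le q$ and $\int u\ge\alpha/2$. Fix $i$ and $\beta=(j_1,\dots,j_k)$ with $0\le k\le m-1$. Write $u_h(y)=\min\{u(y),u(y+he_i)\}$.

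**Step 1: a lower bound on the Hessian.** Let $p=p(y)$ and $p'=p(y+he_i)$. Given $h$, the density of $Y$ is $(p+p')/2$. Where $g=1$, the factor $\sigma'$ equals $pp'/(p+p')^2$. Their product is at least $\min(p,p')/4$. Hence
$$\|f\|_i^2\ge\frac1{4H}\int_0^H\!\!\int u_h(y)\,\ell_{y,h}(f)^2\,dy\,dh.\tag{8}$$

**Step 2: parallelepipeds.** Define
$$\rho_0=\frac{(\alpha/2)^2}{8\lambda_i},\qquad\rho_s=\frac{\rho_{s-1}^2}{8\lambda_{j_s}}\quad(1\le s\le k),\qquad\rho=\rho_k.$$
By Lemma 1, at least a fraction $\rho_0$ of the steps $h$ satisfy $h\ge\rho_0H$ and $\int u_h\ge\rho_0$. Fix such an $h$.

Apply Lemma 1 another $k$ times, in the directions $e_{j_1},\dots,e_{j_k}$. Each time, replace the current function by its minimum with the chosen translate, which stays below $q$. We obtain steps $h_1,\dots,h_k\ge\rho H$ such that
$$u_*(y)=\min_{S\subseteq[k]}u_h(y+v_S),\qquad v_S=\sum_{s\in S}h_se_{j_s},$$
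has integral at least $\rho$.

The alternating sum $\sum_S(-1)^{k-|S|}\ell_{y+v_S,h}(f)$ equals $hh_1\cdots h_k$ times an average of $\partial^\beta f$. This average is over points in the convex hull of the vertices $y+v_S$ and $y+v_S+he_i$. If $u_*(y)>0$, all these vertices lie in $\mathbb B_R$. The mean value theorem then gives
$$(\rho H)^{k+1}\min_{\mathbb B_R}|\partial^\beta f|\le\sum_S|\ell_{y+v_S,h}(f)|.$$

Integrate against $u_*$, using $u_*(y)\le u_h(y+v_S)$ in each term. By Cauchy–Schwarz and $\int u_h\le1$,
$$\rho(\rho H)^{k+1}\min_{\mathbb B_R}|\partial^\beta f|\le2^k\Big(\int u_h(y)\,\ell_{y,h}(f)^2\,dy\Big)^{1/2}.$$
Square this, integrate over the admissible $h$, and use (8). We get
$$\min_{\mathbb B_R}|\partial^\beta f|\le a_{i,\beta}\|f\|_i,\qquad a_{i,\beta}=\big(2\lambda_i\lambda_{j_1}\cdots\lambda_{j_k}/\alpha\big)^{C_m}H^{-(k+1)}.\tag{9}$$

**Step 3: averaging over the basis.** Let $e$ be a uniform unit vector and $\nu$ a fixed one. For even $r$, we have $(\mathbb E|\langle\nu,e\rangle|^r)^{1/r}\le\sqrt{r/d}$. Minkowski's integral inequality therefore gives $(\mathbb E\lambda_j^r)^{1/r}\le1+\sqrt r$.

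Put $a_j^2=\sum_i\sum_{\beta\in[d]^{j-1}}a_{i,\beta}^2$. By Hölder's inequality,
$$\mathbb Ea_j^2\le(2/\alpha)^{C_m}d^jH^{-2j}=(2/\alpha)^{C_m}T^{2j}.$$
By Markov's inequality, with probability at least $0.99$ we have $a_j\le AT^j$ for all $j\in[m]$, where $A=(2/\alpha)^{C_m}$.

**Step 4: moving to the origin.** Taylor's formula gives
$$|\partial^\beta f(0)|\le\min_{\mathbb B_R}|\partial^\beta f|+\sum_{l\ge1}R^l\|\nabla^l\partial^\beta f(0)\|.$$
The sum vanishes when $\beta$ has length $m-1$. By (9) and downward induction on the length of $\beta$, every $N_{i,\beta}$ is finite, and
$$N_{i,\beta}\le a_{i,\beta}+\sum_{l\ge1}R^l\Big(\sum_{\beta'\in[d]^l}N_{i,(\beta,\beta')}^2\Big)^{1/2}.$$
Take the Euclidean norm over $(i,\beta)$ and use $RT\ge1$. This gives
$$R^jN_j\le A(RT)^m+\sum_{l>j}R^lN_l.$$
Hence $R^jN_j\le2^{m-j}A(RT)^m$. ∎

## Appendix B. Proof of Theorem 1

Fix a basis for which Lemma 2 holds. Then each $\|\cdot\|_i$ is a norm. Since $H\le R$, whenever $g(y,h)=1$ we have
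$$|\ell_{y,h}(f)|\le H\sum_{j=1}^mR^{j-1}N_j\|f\|_i\le L\|f\|_i,\qquad L=(2/\alpha)^{C_m}(RT)^m\ge1.$$

Use coordinates on the space of polynomials that are orthonormal for $\|\cdot\|_i$. Let $-\xi_i$ and $G_i$ be the gradient and Hessian of $\widehat M_i$ at $\partial_iP$. By (6),
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i\xi_i^\top=I/n,\qquad\mathbb EG_i=I.$$
The regression features have norm at most $L$. So $\mathbb E\|\xi_i\|^2\le L^2/n$ and $\mathbb E\|G_i-I\|_F^2\le L^4/n$, and the Hessian of $\widehat M_i$ is $L^3$-Lipschitz.

Put $\eta=20L^2\sqrt{d/n}$. With probability at least $0.995$, both $\|\xi_i\|$ and $\|G_i-I\|_F$ are at most $\eta$ for every $i$. Since $d\le RT$, the hypothesis on $n$ allows us to assume $\sqrt n\ge7200\,dL^7$. Then $L^3\eta\le1/20$.

On this event, $\widehat M_i$ is $\frac12$-strongly convex within distance $6\eta$ of $\partial_iP$. At distance $5\eta$, it exceeds its value at $\partial_iP$ by at least $25\eta^2/4-5\eta^2>0$. So the minimizer exists and is unique, and $\delta_i=\hat f_i-\partial_iP$ has norm at most $5\eta$. Expanding the first-order condition gives
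$$\|\delta_i-\xi_i\|\le\eta\|\delta_i\|+\tfrac12L^3\|\delta_i\|^2\le18L^3\eta^2\le n^{-1/2}.$$

The functional $f\mapsto\partial^\beta f(0)$ is represented by a vector $z_{i,\beta}$ of norm $N_{i,\beta}$. Thus
$$|\partial^\beta\delta_i(0)|\le|\langle z_{i,\beta},\xi_i\rangle|+\frac{N_{i,\beta}}{\sqrt n},\qquad\mathbb E\langle z_{i,\beta},\xi_i\rangle^2=\frac{N_{i,\beta}^2}n.$$
Sum the squares over $(i,\beta)$, and apply Markov's inequality for each $j$ with failure probability $1/(20m)$. The unsymmetrized tensor of order $j$ then has error at most $C_mN_j/\sqrt n$. Symmetrization is an orthogonal projection that fixes $\nabla^jP(0)$, so it does not increase the error. Lemma 2 gives the stated bound. The total failure probability is less than $0.1$.

For the running time, rescale so that $R=1$. Since $t^2\sigma'(t)\le1$, we have $\|\partial_iP\|_i\le1$. By Lemma 2, the coefficients of $\hat f_i$ lie in a known ball of polynomial radius. Convex programming over that ball finds, in polynomial time, a point whose objective value is within $1/(4n)$ of the minimum. By the strong convexity above, this point is within $n^{-1/2}$ of $\hat f_i$ in $\|\cdot\|_i$. This changes only the constant. ∎

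## Appendix C. Proof of Corollary 1

For the analysis, use the coordinates $z=\Sigma^{-1/2}(x-\mu)$. Let $q$ be the standard Gaussian density conditioned on $W$, so that $p\le q/\alpha$.

The field $F(z)=z/\sqrt{\|z\|^2+d}$ satisfies $\|F\|\le1$, $\operatorname{div}F\le\sqrt d$ and $\langle z,F\rangle\ge\|z\|-\sqrt d$. The divergence theorem gives $\mathbb E_q\langle z,F\rangle\le\sqrt d+\Gamma$. Together with (2), this yields
$$\mathcal T(q)\le T_0:=2\sqrt d+2\Gamma,\qquad\mathbb E_p\|z\|\le T_0/\alpha.$$

Set aside $d+1$ observations $Z_0,\dots,Z_d$. Let $A$ be the matrix with columns $Z_s-Z_0$, and put $y=A^{-1}(z-Z_0)$. These coordinates are affine invariant, so the algorithm can compute them without knowing $\mu$ or $\Sigma$.

By Markov's inequality, $\sum_s\|Z_s\|\le100(d+1)T_0/\alpha$ with probability at least $0.99$.

Every one-dimensional marginal of $q$ has variation at most $T_0$, and hence density at most $T_0/2$. So an observation falls within distance $t$ of a given hyperplane with probability at most $tT_0/\alpha$. With probability at least $0.99$, each of $Z_1,\dots,Z_d$ is therefore at distance at least $\alpha/(100dT_0)$ from the affine hull of the other $d$ points. The reciprocals of these distances are the norms of the rows of $A^{-1}$.

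On these events, $\|Z_0\|$, $\|A\|$ and $\|A^{-1}\|$ are bounded by known polynomials in $d$, $\Gamma$ and $1/\alpha$. In the coordinates $y$, the variation of $q$ is at most $\|A\|T_0$. At least half the mass of $p$ lies within radius $\|A^{-1}\|(2T_0/\alpha+\|Z_0\|)$. Thus Assumption 1 holds with polynomial $T$ and $R$.

Apply Theorem 1 with $m=2$ to the remaining observations. In the coordinates $z$, the nonconstant coefficients of the fitted quadratic are within Euclidean distance $\operatorname{poly}(d,\Gamma,1/\alpha)/\sqrt n$ of those of $-\|z\|^2/2$. When this distance is at most $c\varepsilon$, the fitted quadratic defines a Gaussian with Kullback–Leibler divergence at most $\varepsilon^2$ from $\gamma$. Pinsker's inequality finishes the proof. ∎

## Appendix D. Proof of Theorem 3

Put $w=Kh$, so that $\sqrt d/(\varepsilon T)\le w\le3\sqrt d/(\varepsilon T)$. Put $\tau_i=\mathcal T_{e_i}(p_\theta)+2/w$. By (1),
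$$\tau_i\le2T,\qquad\sum_i\tau_i^2\le(1+2\varepsilon)^2T^2.\tag{10}$$

**Step 1: the conditional information.** Fix $i$, and let $\pi_k(Y)$ be the probabilities in (7). The joint density of $(Y,U)$ at $(y,kh)$ is $p_\theta(y+khe_i)/K$. Hence $\mathbb E\pi_k=1/K$, and (1) gives $\mathbb E|\pi_{k+1}-\pi_k|\le h\mathcal T_{e_i}(p_\theta)/K$. Since
$$2\max_k\pi_k\le\pi_0+\pi_{K-1}+\sum_{k=0}^{K-2}|\pi_{k+1}-\pi_k|,$$
we obtain $\mathbb E\max_k\pi_k\le h\tau_i/2$.

A real random variable with density at most $M$ has variance at least $1/(12M^2)$. Apply this, conditionally on $Y$, to the sum of $U$ and an independent uniform variable on $(0,h)$. Jensen's inequality gives
$$v_i:=\mathbb E\operatorname{Var}(U\mid Y)\ge\frac1{3\tau_i^2}-\frac{h^2}{12}\ge\frac{1-\varepsilon^2}{3\tau_i^2}.\tag{11}$$

**Step 2: the estimation error.** Let $S(t)$ be the derivative of the average conditional log-likelihood at $t$. Then $\xi=S(\theta_i)$ has mean zero and variance $v_i/n$. Also, $-S'(t)$ is the average of the conditional variances at $t$. Since $U\in[0,w]$, the third central moment of $U$ is at most $w$ times its variance in absolute value. Hence
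$$-S'(t)\ge-S'(\theta_i)\,e^{-w|t-\theta_i|}.$$

By (10) and (11), $v_i/w^2\ge\varepsilon^2/(144d)$. By Hoeffding's inequality, outside an event of probability at most $3\exp(-c\varepsilon^6n/d^2)$,
$$-S'(\theta_i)\ge(1-\varepsilon)v_i,\qquad|\xi|\le\frac{\varepsilon v_i}{4w}.$$
In that case, $-S'(t)\ge e^{-\varepsilon}(1-\varepsilon)v_i>v_i/4$ whenever $|t-\theta_i|\le\varepsilon/w$. So $S$ has its root in this interval, at distance at most $e^\varepsilon|\xi|/((1-\varepsilon)v_i)$ from $\theta_i$.

Restricting to $[-1,1]$ cannot increase the error, and the squared error is always at most $4$. Therefore
$$\mathbb E(\hat\theta_i-\theta_i)^2\le\frac{e^{2\varepsilon}}{(1-\varepsilon)^2\,nv_i}+12\exp(-c\varepsilon^6n/d^2).$$
Sum over $i$ and apply (10) and (11). ∎

## Appendix E. Proof of Theorem 4

### E.1 The Upper Bounds

**Part 1.** Let $Z(t)=\int_Ve^{\langle t,x\rangle-\|x\|^2/2}dx$ and $F(t)=\log Z(t)-\langle t,\bar X\rangle$, where $\bar X$ is the sample mean. We bound the risk of any $\hat\theta$ in the unit ball with $F(\hat\theta)\le F(\theta)+1/n$.

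Along a unit direction, the third derivative of $\log Z$ is at most $2\sqrt d$ times the second in absolute value. So the second derivative along any line through $\theta$ is at least $1/300$ within distance $\Delta_0=1/(2\sqrt d)$ of $\theta$.

Put $\xi=\bar X-\mathbb EX$ and $\Delta=\min(\|\hat\theta-\theta\|,\Delta_0)$. By convexity, $\Delta^2/600\le\Delta\|\xi\|+1/n$. Hence $\Delta^2\le C(\|\xi\|^2+1/n)$, and the right side has expectation $O(d/n)$.

For large $d$, the event $\Delta=\Delta_0$ forces $|\xi_i|\ge c/d$ for some $i$. This has probability at most $2d\exp(-cn/d^2)$, which is $o(1/n)$ because $a>2$. The squared error never exceeds $4$, so the risk is $O(d/n)$.

**Part 2.** Since $a>2$, the exponential term in Theorem 3 is negligible. The corners and the step $h$ are dyadic, so polynomially many bits of an observation determine all its membership answers almost surely. The function $S$ of Appendix D can be evaluated to error $2^{-d}$ in polynomial time. On the good event there, $S$ is monotone with slope at least $c/T^2$ in absolute value near its root. Bisection therefore computes the estimator with negligible error.

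**Part 4.** Stockmeyer (1985) showed that the number of inputs accepted by a circuit can be approximated to inverse polynomial relative error, in polynomial time with a $\Sigma_2^{\mathsf P}$ oracle. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, that oracle has polynomial-size circuits.

Up to a null set, $V$ is a union of cubes in a dyadic grid whose cubes have names of polynomial length. Refine the grid so that the integrand of $Z(t)$ varies by a factor $1+o(1/n)$ on each cube. The integrand is at least $e^{-2d}$. So, to the same relative accuracy, it can be replaced on each cube by an integer of polynomial length times a common power of two. The sum of these integers counts the inputs accepted by a polynomial-size circuit.

Thus polynomial-size circuits compute $F(t)$ to error $o(1/n)$. Minimizing their output over a grid of mesh $n^{-3}$ in the unit ball is an $\mathsf{NP}$ optimization problem, which also has polynomial-size circuits. Since $F$ is $2\sqrt d$-Lipschitz, the result satisfies $F(\hat\theta)\le F(\theta)+1/n$ for large $d$. The bound from Part 1 applies.

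### E.2 Indistinguishable Formulas

Let $\mathcal F_s$ be the set of formulas in conjunctive normal form with $s$ variables and at most $2s$ clauses. The next lemma is a standard use of the minimax theorem, in the style of Impagliazzo (1995).

**Lemma 3.** Suppose $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every $k$, there are infinitely many $s$ with the following property. There are distributions $\mathcal D_0$ and $\mathcal D_1$ on $\mathcal F_s$, supported on formulas with zero solutions and exactly one solution respectively, that no circuit of size $s^k$ distinguishes with advantage greater than $s^{-k}$.

*Proof.* Suppose the property fails for all large $s$, and put $\eta=s^{-k}$. Take any distribution on formulas with at most one solution. If the probability of being satisfiable differs from $1/2$ by at least $\eta/4$, a constant circuit decides satisfiability with success probability at least $1/2+\eta/4$. Otherwise, a distinguisher for the two conditional distributions, or its negation, does so.

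By the minimax theorem, some distribution on these circuits has that success probability on every such formula. There are $2^{O(s^2)}$ formulas, so the majority of some $O(s^2/\eta^2)$ circuits is correct on all of them. Any formula can be padded into some $\mathcal F_s$ by adding variables fixed by unit clauses.

Valiant and Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse polynomial probability. Repeating it and fixing its random bits yields polynomial-size circuits for satisfiability. This is a contradiction. ∎

### E.3 The Hard Domains

Let $d=2s$, and let $J$ be the power of two in $[n^4,2n^4)$. For a small $r$ chosen below, put $I_+=(\frac12-r,\frac12+r)$ and $I_-=-I_+$.

Write $x=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. From the signs of $y_1y_2,\dots,y_1y_{d-1}$, read first an index $j\in[J]$ and then an assignment $z\in\{\pm1\}^s$. For large $d$ there are enough signs, and the remaining ones are unused.

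Given $\psi_1,\dots,\psi_J\in\mathcal F_s$, let $V$ consist of the points with $\frac12<|y_l|<1$ for all $l$ that satisfy one of the following:

- $u\in I_+$ and $z$ satisfies $\psi_j$;
- $u\in I_-$ and $z=(1,\dots,1)$.

This is a box domain. Each clause of each $\psi_j$ removes at most two boxes, one for each sign of $y_1$. The other conditions remove $O(d)$ boxes.

For $t\in[0,1]$, put
$$Z_\pm(t)=\int_{I_\pm}e^{tu-u^2/2}du,\qquad J_t=\lceil JZ_-(t)/Z_+(t)\rceil\in[e^{-2}J,\,J].$$
Suppose $J_t$ of the formulas have exactly one solution and the others have none. Take $\theta=te_1$. All sign patterns of $y$ have the same Gaussian mass, so
$$\Pr(u\in I_+)=\frac{J_tZ_+}{J_tZ_++JZ_-}=\frac12+O(1/J).\tag{12}$$

We check that $(V,\theta)\in\mathcal C_d$ for large $d$.

*Variation.* The domain is a union of separated boxes, and the density is a product on each. The two faces normal to $u$ contribute $1/r+O(1)$ to (2). The faces normal to each $y_l$ contribute $O(1)$, and $\|\nabla P\|\le\sqrt d+1$. So $\mathcal T(p_\theta)\le1/r+Cd$. Since $d=o(T)$, we can choose a dyadic $r=(1+o(1))/T$ with $O(\log d)$ bits such that $\mathcal T(p_\theta)\le T$ for all $t$.

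*Description.* Its length is $O(Jd^2\log d)=o(n^5)$.

*Covariance.* The law is invariant under $y\mapsto-y$, so $u$ and $y$ are uncorrelated. By (12), $\operatorname{Var}(u)=1/4+o(1)$. Given their signs, the $y_l$ are independent. Each has density at least $e^{-3/8}$ times the uniform density on an interval of length $1/2$. Hence $\operatorname{Cov}(y)\succeq(e^{-3/8}/48)I\succeq I/100$.

### E.4 The Lower Bound

Fix a polynomial-size estimator. Let $\hat t$ be its first coordinate, clipped to $[0,1]$. Choose $k$ large in terms of $a$ and the size exponent of the estimator. Take $s$, $\mathcal D_0$ and $\mathcal D_1$ from Lemma 3.

Fix $t\in[0,1]$. Choose a uniformly random set $A\subseteq[J]$ of size $J_t$. Draw the formulas independently, from $\mathcal D_1$ for $j\in A$ and from $\mathcal D_0$ otherwise. Run the estimator on the resulting domain and $n$ observations from $p_{te_1}$. Every pair generated in this way belongs to $\mathcal C_d$, so $\mathbb E(\hat t-t)^2\le\mathcal R_d$.

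An observation is generated by choosing a side according to (12), and then $u$ from the density $e^{tu-u^2/2}/Z_\pm(t)$ on that side. On the positive side, the index is uniform on $A$ and the assignment is the solution of that formula. On the negative side, the index is uniform on $[J]$. All other signs and all magnitudes are independent of these choices, with laws that do not depend on $t$.

We change this experiment in two steps.

**Step 1.** Choose the sides by fair coins, and draw the indices on the positive side without replacement. This changes the joint law by $O(n/J+n^2/J_t)=O(n^{-2})$ in total variation distance.

**Step 2.** Call an index *visited* if it occurs in an observation on the positive side. One at a time, replace the formula at each unvisited index in $A$ by a draw from $\mathcal D_0$.

To bound the effect of one replacement, condition on $A$, the observations, the other formulas and the estimator's random bits. The observations do not depend on an unvisited formula. So the formula in question has conditional law $\mathcal D_1$ before the replacement and $\mathcal D_0$ after it.

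For each threshold $\tau$, the event $(\hat t-t)^2>\tau$ is decided from that formula by a circuit of size at most $s^k$. This circuit builds the description of $V$, runs the estimator on the fixed observations, and compares the output with two fixed numbers. Integrating over $\tau\in[0,1]$ shows that the expected loss changes by at most $s^{-k}$. All the replacements together change it by at most $Js^{-k}\le n^{-2}$, for $k$ large.

**The final experiment.** The visited indices are now uniformly random distinct elements of $[J]$. Their formulas come from $\mathcal D_1$, and all other formulas come from $\mathcal D_0$. Therefore, given $u_1,\dots,u_n$, the law of the estimator's entire input does not depend on $t$. We have obtained a randomized estimator based on $u_1,\dots,u_n$ alone, with risk at most $\mathcal R_d+O(n^{-2})$ at every $t\in[0,1]$.

The variables $u_1,\dots,u_n$ are independent, with density $e^{tu-u^2/2}/(2Z_\pm(t))$ on $I_\pm$. The Fisher information of one of them is the average of the two conditional variances. This equals $(1+O(r))r^2/3$, uniformly in $t$.

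The van Trees inequality (Gill and Levit, 1995), with prior density $2\sin^2(\pi t)$ on $[0,1]$, bounds the Bayes risk below by $1/(n\mathcal I+4\pi^2)$ when the information per observation is at most $\mathcal I$. Since $a>2b$, we have $nr^2\to\infty$. Along the infinite sequence $d=2s$,
$$\mathcal R_d\ge\frac1{(1+O(r))\,nr^2/3+4\pi^2}-O(n^{-2})=(3-o(1))\frac{T^2}n.$$
This proves Part 3. ∎

## References

- L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.
- J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.
- G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- R. Chauhan and I. Panageas. Efficient learning of truncated Boolean product distributions: Influence to the rescue. arXiv:2607.22889, 2026.
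- C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.
- X. Fan, R. Feng, C. Leng and W. Wu. Weighted score matching on bounded domains: Nonparametric density estimation and interaction graph recovery. arXiv:2610.39335, 2026.
- D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. *COLT*, 2020.
- R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.
- R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.
- V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. *FOCS*, 2019.
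- E. Kosov. Regularity of linear and polynomial images of Skorohod differentiable measures. *Advances in Mathematics*, 2022.
- J. Lee, A. Wibisono and M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.
- S. Liu, T. Kanamori and D. J. Williams. Estimating density models with truncation boundaries using score matching. *JMLR*, 23, 2022.
- A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.
- C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra and A. Risteski. Provable benefits of score matching. *NeurIPS*, 2023.
- G. Pólya. Two more inequalities between physical and geometrical quantities. *Journal of the Indian Mathematical Society*, 24, 1960.
- N. Shetty, S. Mahajan and C. S. Seelamantula. Generalised score matching on convex domains. arXiv:2609.11521, 2026.
- D. Smedira, A. Jayakumar, S. Misra, M. Vuffray and A. Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.
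- L. Stockmeyer. On approximation algorithms for #P. *SIAM Journal on Computing*, 14, 1985.
- E. Szemerédi. On sets of integers containing no four elements in arithmetic progression. *Acta Mathematica Academiae Scientiarum Hungaricae*, 20, 1969.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
- S. Yu, M. Drton and A. Shojaie. Generalized score matching for general domains. *Information and Inference*, 11, 2022.
- Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
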